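# For which bounds on ambiguity is the search space of automata inference a lattice?

Claude

*Autonomous unpublished manuscript*

**Abstract:** State-merging algorithms explore the partitions of an automaton built from a sample. Coste and Fredouille proved that the partitions giving deterministic automata, and those giving unambiguous automata, form lattices. We extend their theorem to a classification of all asymptotic bounds on ambiguity. Exactly four classes always give a lattice: unambiguous, finitely ambiguous, polynomially ambiguous and unrestricted automata. In these lattices, meets and joins are computable in polynomial time. We also determine the intervals of the search spaces over any alphabet of at least two letters. For deterministic, unambiguous, finitely ambiguous and polynomially ambiguous automata, they are exactly the finite lattices. For every bound outside the four classes, they are all the finite ordered sets having a top and a bottom.

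**Key-words:** Grammatical inference, state-merging, finite ambiguity, polynomial ambiguity, lattice, interval

**Contents**

1. Definitions & Notations
2. Search space under a bound on ambiguity
3. Structure of the search space

Appendices A to E: constructions for theorems 2 and 3

## Introduction

Inferring an automaton by state-merging amounts to moving in an ordered set of hypotheses, described by Dupont, Miclet and Vidal [DMV94]. When the hypotheses are confined to a class of automata, a merge may leave the class and must be repaired by further merges. It is then useful to know whether there is a least repair, and whether two hypotheses have a least common generalization. Coste and Fredouille [CF03a, theorems 7 to 10] answered both questions positively for deterministic automata (DFA) and unambiguous automata (UFA), whose search spaces are lattices (see also [CF03b]). They observed that the set of all derived automata need not be a lattice. For $k$-ambiguous automata, they proved a reachability result.

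Many classes lie between UFA and unrestricted automata, and allowing more ambiguity can reduce the number of states superpolynomially [Leu98, HS09]. The structure of these automata is described in [WS91, AMR08]. Recently, Cari, Muñoz and Riveros [CMR26] used relations between states to construct equivalent automata of finite or polynomial ambiguity. We know of no earlier work determining the order structure of the corresponding search spaces.

We treat all asymptotic bounds on ambiguity at once. The lattice theorem extends to finite and to polynomial ambiguity, and to no other intermediate class (theorem 1, section 3.2). Where it holds for a restricted class, every finite lattice occurs as an interval. Where it fails, every finite bounded ordered set occurs (theorem 2, section 3.3). These results concern partitions. Section 3.4 gives their counterpart for automata up to isomorphism.

## 1 Definitions & Notations

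An *automaton* over a finite alphabet $\Sigma$ has a finite nonempty set of states, sets of initial and final states, and a set of transitions $p\xrightarrow{a}q$ with $a\in\Sigma$. We write $p\xrightarrow{w}q$ when some path from $p$ to $q$ is labelled by the word $w$. An *acceptance* of $w$ is such a path from an initial to a final state, and $Acc_A(w)$ is the set of acceptances of $w$ in $A$. All automata are *trimmed*: every state lies on an acceptance. NFA is the class of all automata. A DFA has one initial state and at most one transition with a given source and letter.

**Definition 1 (Ambiguity)** *Put*
$$g_A(n)=\max_{|w|\le n}|Acc_A(w)|,\qquad Degree(A)=\sup_n g_A(n).$$
*The class $\mathrm{AFA}_k$ consists of the automata of degree at most $k$, and $\mathrm{UFA}=\mathrm{AFA}_1$. The class FIN consists of those of finite degree. The class POL consists of those for which $g_A$ is bounded by a polynomial.*

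**Definition 2 (Growth class)** *A nonempty class $\mathcal C$ of automata over $\Sigma$ is a* growth class *if, whenever $A\in\mathcal C$ and $g_B(n)\le g_A(n)$ for all large $n$, we have $B\in\mathcal C$.*

Examples are UFA, $\mathrm{AFA}_k$, FIN, POL, NFA, and the classes defined by $g_A=O(n^d)$ or by $g_A=O(\lambda^n)$ with $\lambda>1$. Every growth class contains UFA.

We use the following known criteria.

**Property 1** ([WS91], see also [AMR08, section 3])

1. *$A\notin\mathrm{FIN}$ iff there are states $p\ne q$ and a word $w$ with $p\xrightarrow{w}p$, $p\xrightarrow{w}q$ and $q\xrightarrow{w}q$.*
2. *$A\notin\mathrm{POL}$ iff some state carries two different closed paths with the same label. In that case $g_A=\Omega(\mu^n)$ for some $\mu>1$.*
3. *If $A\in\mathrm{POL}$, then $g_A=\Theta(n^d)$ for an integer $d\ge0$.*

Since $g_A$ is nondecreasing, these lower bounds hold for all large $n$. This is the meaning of $\Omega$ throughout.

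An ordered set is *bounded* if it has a bottom $\bot$ and a top $\top$. An *interval* is a subset $\{z\mid x\le z\le y\}$ with $x\le y$. For partitions of a finite set, $\pi\le\pi'$ means that each block of $\pi$ lies in a block of $\pi'$. The symbols $\wedge$ and $\vee$ between partitions always refer to the lattice of all partitions. Its bottom, whose blocks are singletons, is the *discrete* partition. When a partition is fixed, $[p]$ is the block of $p$, and $p\sim q$ means $[p]=[q]$.

## 2 Search space under a bound on ambiguity

### 2.1 Samples and derived automata

We recall the framework of [DMV94, CF03a]. A *sample* $S$ is a finite nonempty multiset of words. The *maximal canonical automaton* $MCA=MCA(S)$ is a disjoint union of paths, called *branches*, one accepting each occurrence of a word in $S$.

**Definition 3 (Derivation, search space)** *For a partition $\pi$ of the states of $A$, the* derived automaton *$A/\pi$ has the blocks as states. Its transitions, initial states and final states are the images of those of $A$. The* search space *of a class $\mathcal C$ is the ordered set*
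$$\boldsymbol P_{\mathcal C}(MCA)=\{\pi\mid MCA/\pi\in\mathcal C\}.$$

A sample is *structurally complete* for $B$ if one can choose an acceptance in $B$ for each occurrence of a word so that every transition is used, every initial state starts a chosen acceptance, and every final state ends one. Every automaton has such a sample, because it is trimmed. The next property is a form of [CF03a, theorem 1].

**Property 2** *If $S$ is structurally complete for $B$, then $B\cong MCA/\sigma$ for some $\sigma$. The partitions above $\sigma$ are order-isomorphic to the partitions of $B$, and corresponding partitions derive isomorphic automata.*

**Proof:** Map each branch onto its chosen acceptance, and let $\sigma$ be the partition into fibres of this map. Structural completeness gives $MCA/\sigma\cong B$. A partition above $\sigma$ is the same thing as a partition of the set of blocks of $\sigma$. □

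### 2.2 Types of growth classes

**Property 3** *A growth class $\mathcal C$ other than UFA, FIN, POL and NFA is of one of three types.*

- Bounded type: *$\mathcal C=\mathrm{AFA}_k$ with $k\ge2$.*
- Polynomial type: *there are an integer $d\ge1$ and $\varepsilon>0$ such that $\mathcal C$ contains every $B$ with $g_B(n)\le\varepsilon n^d$ for large $n$, and no $B$ with $g_B=\Omega(n^{d+1})$.*
- Exponential type: *there is $\lambda>1$ such that $\mathcal C$ contains every $B$ with $g_B=O(\mu^n)$ for some $1\le\mu<\lambda$, and no $B$ with $g_B=\Omega(\nu^n)$ for some $\nu>\lambda$.*

*In the last two cases, $\mathcal C$ contains FIN and has a member $A$ such that no member $B$ satisfies $g_B=g_A^2$.*

**Proof:** For $A\in\mathrm{FIN}$, the function $g_A$ is eventually equal to $Degree(A)$. So a growth class inside FIN is FIN or some $\mathrm{AFA}_k$, and any other growth class contains FIN.

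Suppose $\mathrm{FIN}\subsetneq\mathcal C\subseteq\mathrm{POL}$. If the exponents given by property 1(3) are unbounded on $\mathcal C$, then $\mathcal C=\mathrm{POL}$. Otherwise let $d$ be the largest, and take $A\in\mathcal C$ and $\varepsilon>0$ with $g_A(n)\ge\varepsilon n^d$ for large $n$. The claims follow, since $2d\ge d+1$.

If $\mathcal C\not\subseteq\mathrm{POL}$, let $\lambda$ be the supremum of the $\mu$ such that $g_A=\Omega(\mu^n)$ for some $A\in\mathcal C$. Property 1(2) gives $\lambda>1$. An automaton with $N$ states has $g(n)\le N^{n+1}$, so $\lambda=\infty$ forces $\mathcal C=\mathrm{NFA}$. For finite $\lambda$ the class has exponential type, and we take $A\in\mathcal C$ with $g_A=\Omega(\mu^n)$ for some $\mu>\sqrt\lambda$. □

## 3 Structure of the search space

### 3.1 Merging for finite and polynomial ambiguity

We attach a relation $\parallel_{\mathcal C}$ between states to each of the four classes. The first is the parallel acceptance relation of [CF03a]. The next two come from property 1.

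- $p\parallel_{\mathrm{UFA}}q$ if $p$ and $q$ occupy the same position in two acceptances of one word.
- $p\parallel_{\mathrm{FIN}}q$ if $p\xrightarrow{w}p$, $p\xrightarrow{w}q$ and $q\xrightarrow{w}q$ for some $w$.
- $p\parallel_{\mathrm{POL}}q$ if $r\xrightarrow{u}p\xrightarrow{v}r$ and $r\xrightarrow{u}q\xrightarrow{v}r$ for some state $r$ and words $u,v$.
- $\parallel_{\mathrm{NFA}}$ is empty.

In each case, an automaton belongs to $\mathcal C$ iff no two distinct states are related. Algorithm 1 and its analysis follow the scheme used for DFA and UFA in [CF03a, section 3.3.1].

**Algorithm 1** Merging for the class $\mathcal C$, starting from a partition $\pi$

```
1: while MCA/π has distinct states related by ∥_C do
2:     replace these two blocks of π by their union
3: end while
4: return π
```

**Property 4** *For $\mathcal C\in\{\mathrm{UFA},\mathrm{FIN},\mathrm{POL},\mathrm{NFA}\}$, algorithm 1 returns the least element $cl_{\mathcal C}(\pi)$ of $\boldsymbol P_{\mathcal C}(MCA)$ above $\pi$. Its running time is polynomial in the size of $MCA$.*

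**Proof:** Each iteration removes a block, and the final partition is in $\boldsymbol P_{\mathcal C}(MCA)$. Each relation is tested by reachability in the product of two or three copies of the current automaton. This gives the time bound.

Let $\pi'\in\boldsymbol P_{\mathcal C}(MCA)$ be above the current partition. Derivation sends paths to paths and acceptances to acceptances. The two blocks chosen on line 1 therefore have related images in $MCA/\pi'$, and these images must be equal. Hence $\pi'$ is still above the current partition after line 2. By induction, it is above the result. □

### 3.2 The four lattices

**Theorem 1** *Let $\mathcal C$ be a growth class over a nonempty alphabet. Then $\boldsymbol P_{\mathcal C}(MCA(S))$ is a lattice for every sample $S$ if and only if $\mathcal C$ is UFA, FIN, POL or NFA.*

*In these four cases, the meet of $\pi_1,\pi_2$ is $\pi_1\wedge\pi_2$ and their join is $cl_{\mathcal C}(\pi_1\vee\pi_2)$. Both are computable in polynomial time. The lattice can be listed without repetition and with polynomial delay.*

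**Proof:** *The four classes.* Property 4 gives the join. It also shows that $cl_{\mathcal C}(\pi_1\wedge\pi_2)$ lies below $\pi_1$ and $\pi_2$, and hence equals $\pi_1\wedge\pi_2$. This gives the meet. The algorithm of Ganter [Gan10] lists the closed sets of a closure operator on $N$ elements with $O(N)$ closure computations between outputs. We apply it to the pairs of states, closing a set of pairs by taking the partition it generates and then applying $cl_{\mathcal C}$.

*The other classes.* It suffices to find $\pi_1,\pi_2\in\boldsymbol P_{\mathcal C}(MCA)$ such that $\sigma=\pi_1\wedge\pi_2$ is outside $\boldsymbol P_{\mathcal C}(MCA)$ but is the partition join of some of its members. A meet of $\pi_1,\pi_2$ in the search space would lie below $\sigma$ and above all those members, so it would be $\sigma$.

For $\mathcal C=\mathrm{AFA}_k$ with $k\ge2$, take $S=\{a,a^2,\dots,a^{k+1}\}$. Let $\sigma_i$ collapse the $i$-th branch to one state and merge nothing else. Then $MCA/\sigma_i$ has degree 2. The partition $\sigma=\bigvee_i\sigma_i$ derives $k+1$ disjoint loops, an automaton of degree $k+1$. Obtain $\pi_1$ from $\sigma$ by merging the first and second loops, and $\pi_2$ by merging the second and third. Both give degree $k$, and $\pi_1\wedge\pi_2=\sigma$.

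For the other two types, take $A$ as in property 3, and let $B$ be the trimmed product $A\times A$. Then $g_B=g_A^2$, so $B\notin\mathcal C$. Write $B\cong MCA/\sigma$ by property 2. Grouping the states of $B$ by their first or by their second coordinate gives partitions $\pi_1,\pi_2$ with $\pi_1\wedge\pi_2=\sigma$. Both derive $A$, because $B$ contains the diagonal copy of $A$.

Finally, $\sigma$ is a join of partitions that each merge just two states of $MCA$. Such a merge gives an automaton in $\mathrm{FIN}\subseteq\mathcal C$. Indeed, if the two states are on different branches, the result is acyclic. If they are on one branch, that branch acquires a single cycle, and an acceptance on it is determined by its length. □

Each of the four lattices can be explored by merging two blocks and then running algorithm 1. If $\pi<\pi'$ are in the lattice and the two blocks of $\pi$ lie in one block of $\pi'$, this step gives $\pi''$ with $\pi<\pi''\le\pi'$. Every element above $\pi$ is thus reachable from $\pi$.

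### 3.3 Intervals of the search space

Theorem 1 leaves open whether the lattices have further structure, and whether the other spaces retain some weaker form of it. We answer both questions for intervals.

**Theorem 2** *Let $|\Sigma|\ge2$. As $S$ ranges over all samples, the intervals of $\boldsymbol P_{\mathcal C}(MCA(S))$ are, up to isomorphism, exactly:*

1. *the finite lattices, if $\mathcal C$ is DFA, UFA, FIN or POL;*
2. *the finite bounded ordered sets, if $\mathcal C$ is a growth class other than UFA, FIN, POL and NFA.*

For the remaining class NFA, the search space is a full partition lattice, whose intervals are products of partition lattices. The proof of theorem 2 uses the following notion.

**Definition 4 (Model)** *A* model *of a finite bounded ordered set $E$ is an automaton $B$ with partitions $(\pi_e)_{e\in E}$ of its states, such that $\pi_\bot$ is discrete and $\pi_e\le\pi_f$ iff $e\le f$. Write $\tau=\pi_\top$. The partitions $\pi_e$ are* good. *The other partitions below $\tau$ are* bad.

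**Property 5** *Let $E$ be a finite bounded ordered set with at least two elements. For each row of the table, $E$ has a model over $\{a,b\}$ with the stated behaviour.*

| Case | Given | $B/\pi$ for good $\pi$ | $B/\pi$ for bad $\pi$ |
|---|---|---|---|
| (i) | $E$ is a lattice | deterministic | not in POL |
| (ii) | $k\ge2$ | degree at most $k$ | degree $k+1$ |
| (iii) | $\lambda>1$ | $g=O(\mu^n)$ for some $1\le\mu<\lambda$ | $g=\Omega(\nu^n)$ for some $\nu>\lambda$ |
| (iv) | $d\ge1$, $\varepsilon>0$ | $g(n)\le\varepsilon n^d$ for large $n$ | $g=\Omega(n^{d+1})$ |

The complete proof is in appendices A to D. Case (i) uses a reversible automaton on $E$. For the other cases, we describe $E$ by local constraints on partitions, and build automata in which each violated constraint raises the ambiguity beyond the bound.

**Proof of theorem 2:** Every interval is finite and bounded. In item 1 it is a lattice, by theorem 1 and, for DFA, by [CF03a, theorem 7].

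Conversely, one-element intervals clearly occur. For a larger $E$, take the model of case (i) for item 1. For item 2, take the model matching the type of $\mathcal C$ in property 3. A partition $\pi\le\tau$ then satisfies $B/\pi\in\mathcal C$ iff it is good. By property 2, the good partitions correspond to an interval of a search space, and this interval is isomorphic to $E$. □

Consequently, a lattice property inherited by intervals holds in all DFA search spaces, or in all UFA search spaces, only if it holds in every finite lattice.

### 3.4 From partitions to automata

Let $\boldsymbol A_{\mathcal C}(MCA)$ be the set of automata of $\mathcal C$ derived from $MCA$, taken up to isomorphism and ordered by derivation. An ambiguous automaton may come from several partitions. Let $\boldsymbol A^1_{\mathcal C}(MCA)$ be the subset in which every word *of the sample* has exactly one acceptance. Other words may have as many acceptances as $\mathcal C$ allows. We have $\boldsymbol A^1_{\mathrm{UFA}}=\boldsymbol A_{\mathrm{UFA}}$, so item 1 below contains [CF03a, theorem 8].

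**Theorem 3** *Let $\mathcal C$ be a growth class over a nonempty alphabet $\Sigma$.*

1. *If $\mathcal C$ is UFA, FIN, POL or NFA, then $\boldsymbol A^1_{\mathcal C}(MCA)$ is always a lattice, with meets and joins computable in polynomial time.*
2. *If $\mathcal C$ is any other growth class and $|\Sigma|\ge3$, every finite bounded ordered set is isomorphic to an interval of some $\boldsymbol A^1_{\mathcal C}(MCA)$.*
3. *The whole set $\boldsymbol A_{\mathcal C}(MCA)$ is a lattice for every sample iff $\mathcal C=\mathrm{UFA}$.*

**Proof:** Let $A\in\boldsymbol A^1_{\mathcal C}(MCA)$. A derivation of $A$ from $MCA$ must send each branch onto the only acceptance of its word. So $A$ comes from a unique partition, as in [CF03a, theorem 3]. By this uniqueness, derivation between members of $\boldsymbol A^1_{\mathcal C}(MCA)$ agrees with the order on their partitions.

*Item 1.* Enlarge $\parallel_{\mathcal C}$ by also relating two states that occupy the same position in two acceptances of a word of $S$. The enlarged relation is computable in polynomial time and is preserved by derivation. A derived automaton has no distinct related states iff it lies in $\boldsymbol A^1_{\mathcal C}(MCA)$. The proofs of property 4 and of the first part of theorem 1 now apply unchanged.

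*Item 2* is proved in appendix E.

*Item 3.* The case of UFA follows from item 1. Any other growth class contains $\mathrm{AFA}_2$. Take $S=\{aa,aa\}$, with branches $p_0p_1p_2$ and $q_0q_1q_2$, and derive four automata by the following merges:
$$A_1:\ p_0\sim p_1;\qquad A_2:\ p_1\sim p_2;\qquad B_1:\ p_0\sim p_1\sim p_2;\qquad B_2:\ p_0\sim p_1,\ q_1\sim q_2.$$
All four have degree 2. Each $B_j$ is derived from each $A_i$, up to exchanging the branches. The five-state automata $A_1,A_2$ are not isomorphic, since their loops are on an initial and a non-initial state respectively. The four-state automata $B_1,B_2$ are not isomorphic, since only $B_1$ accepts the empty word. A join of $A_1,A_2$ would have at most four states and would derive both $B_1$ and $B_2$. It would be isomorphic to both, which is impossible. □

## Conclusion

Between unambiguous and unrestricted automata, finite and polynomial ambiguity are the only asymptotic bounds for which the search space is always a lattice. Both admit a least repair after each merge, computable in polynomial time. Under any other intermediate bound, arbitrary finite bounded ordered sets occur as intervals.

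Two questions are left open. One is the description of the intervals over a one-letter alphabet. The other is the practical value of the two new merging operators.

## A Property 5 (i): models of lattices

### A.1 Reduction to two letters

Let $A$ be an automaton with state set $Q$ over letters $c_0,\dots,c_{N-1}$. Let $r\ge1$ and $m=rN$. Define $\widehat A$ on $Q\times\mathbb Z_m$ by the transitions
$$(q,i)\xrightarrow{a}(q,i+1)\ \text{ for all } q,i,\qquad (p,rj)\xrightarrow{b}(q,rj+1)\ \text{ whenever } p\xrightarrow{c_j}q.$$
Its initial and final states are the $(q,0)$ with $q$ initial and final respectively. It is trimmed. For a partition $\pi$ of $Q$, let $\widehat\pi$ have the blocks $K\times\{i\}$ with $K\in\pi$ and $i\in\mathbb Z_m$. The map $\pi\mapsto\widehat\pi$ turns a model into a model.

**Lemma 1**

1. *We have $g_{\widehat A/\widehat\pi}(n)\le g_{A/\pi}(\lceil n/r\rceil)$ and $g_{\widehat A/\widehat\pi}(mn)\ge g_{A/\pi}(n)$. If $A/\pi$ is deterministic, so is $\widehat A/\widehat\pi$.*
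2. *If $\rho\le\widehat\tau$ is not of the form $\widehat\pi$ with $\pi\le\tau$, then $\widehat A/\rho\notin\mathrm{POL}$.*

**Proof:** The automaton $\widehat A/\widehat\pi$ is the result of applying the construction to $A/\pi$, and the construction preserves determinism. In an accepted word, with positions numbered from 0, the letter $b$ occurs only at multiples of $r$. Each occurrence stands for the letter $c_j$ determined by its position modulo $m$. The acceptances of the word are in bijection with those of the resulting word in $A/\pi$. Conversely, every word of length $n$ over the $c_j$ is represented by a word of length $mn$. This proves item 1.

In item 2, there are $p,q,i,j$ with $(p,i)\sim(q,i)$ and $(p,j)\not\sim(q,j)$. The word $a^m$ then labels two different closed paths at the block of $(p,i)$. □

### A.2 The automaton of a lattice

The construction is an automaton version of the known representation of finite lattices by congruences of finite partial algebras, attributed to Berman [Ber70].

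Let $A$ have state set $E$, with $\bot$ as its only initial and only final state. For each quadruple $(x,y,x',y')$ with
$$x\ne y,\qquad x'\ne y',\qquad x\vee y=x'\vee y',$$
introduce a letter whose only transitions are $x\to x'$ and $y\to y'$. The letters $(\bot,x,x,\bot)$ show that $A$ is trimmed.

Let $\pi_e$ have the block $\{x\mid x\le e\}$ and otherwise singletons. These partitions form a model. Distinct $x,y$ are merged by $\pi_e$ iff $x\vee y\le e$. So whenever the two sources of a letter are merged, its two targets are merged as well, and $A/\pi_e$ is deterministic.

Conversely, suppose $A/\pi\in\mathrm{POL}$. We claim:

($*$) if $x\neq y$, $x\sim y$, $x'\ne y'$ and $x'\vee y'=x\vee y$, then $x'\sim y'$.

Indeed, the two-letter word $(x,y,x',y')(x',y',x,y)$ labels closed paths at $[x]$ through $[x']$ and through $[y']$. By property 1(2), these paths coincide.

Let $K=[\bot]$. If $x\neq y$ and $x\sim y$, then ($*$) applied to $(\bot,x\vee y)$ gives $x\vee y\in K$. Hence $K$ is closed under joins and has a maximum $e$. For $f<e$, the pairs $(\bot,e)$ and $(f,e)$ have the same join, so $f\in K$. Thus $K=\{x\mid x\le e\}$. Any two distinct merged elements have their join in $K$, and therefore lie in $K$. This shows $\pi=\pi_e$.

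Lemma 1 with $r=1$ now gives case (i). □

## B Local constraints describing an ordered set

The encoding below rests on Birkhoff's correspondence between a finite ordered set and the prime filters of its lattice of upward closed subsets (see [DP90]).

Let $\mathcal U$ be the family of upward closed subsets of $E$ that contain $\top$ and omit $\bot$. It is closed under union and intersection. For each $(U,W)\in\mathcal U^2$, take a *cell* $Z=\{z_1,z_2,z_3,z_4\}$, distinct cells being disjoint. A *link* is a two-element subset of a cell. Each link receives a label in $\mathcal U$:

| Link | $z_1z_2$ | $z_1z_3$, $z_2z_3$ | $z_1z_4$, $z_2z_4$ | $z_3z_4$ |
|---|---|---|---|---|
| Label | $U\cup W$ | $W$ | $U$ | $U\cap W$ |

For $e\in E$, let $\theta_e$ merge exactly the links whose label contains $e$. This defines a partition of the union of the cells. On the cell of $(U,W)$, it is:

- discrete, if $e\notin U\cup W$;
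- $\{z_1,z_2,z_4\},\{z_3\}$, if $e\in U\setminus W$;
- $\{z_1,z_2,z_3\},\{z_4\}$, if $e\in W\setminus U$;
- a single block, if $e\in U\cap W$.

**Lemma 2** *We have $\theta_e\le\theta_f$ iff $e\le f$. The partition $\theta_\bot$ is discrete, and the blocks of $\theta_\top$ are the cells. A partition $\theta\le\theta_\top$ is one of the $\theta_e$ iff both of the following hold.*

- **(C1)** *Two links with the same label are both merged or both unmerged.*
- **(C2)** *No cell is divided as $\{z_1,z_2\},\{z_3\},\{z_4\}$.*

**Proof:** Every member of $\mathcal U$ is a label, and for $e\ne\bot$ the set ${\uparrow}e=\{f\mid f\ge e\}$ belongs to $\mathcal U$. The first assertions follow. Each $\theta_e$ satisfies (C1) and (C2).

Suppose that $\theta$ satisfies them, and let $T$ be the set of labels of its merged links. The cell of $(U,W)$ gives three facts.

- If $U\in T$, then $z_1\sim z_4\sim z_2$, so $U\cup W\in T$. Thus $T$ is upward closed in $\mathcal U$.
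- If $U,W\in T$, then $z_3\sim z_1\sim z_4$, so $U\cap W\in T$.
- If $U\cup W\in T$, then $U\in T$ or $W\in T$. Otherwise $U\cap W\notin T$ as well, and (C2) fails.

If $T$ is empty, then $\theta=\theta_\bot$. Otherwise $T$ has a least member $U_0$. Since $U_0=\bigcup_{e\in U_0}{\uparrow}e$, repeated use of the third fact gives ${\uparrow}e\in T$ for some $e\in U_0$. Then $U_0={\uparrow}e$, so $T=\{U\in\mathcal U\mid e\in U\}$ and $\theta=\theta_e$. □

## C Property 5 (ii) and (iii): bounded and exponential types

### C.1 Two acceptances against three

For each link $\ell$, add two points $x_\ell,x'_\ell$. Extend $\theta_e$ to a partition $\pi_e$ by merging these two points exactly when $\ell$ is merged. The blocks of $\tau=\pi_\top$ are the cells and the pairs $\{x_\ell,x'_\ell\}$.

A *test* is one of the following pairs $(X,Y)$ of three-element sets. Here $\ell=\{s,t\}$ is any link, with a fixed naming of its ends, and $\ell'\ne\ell$ is any link with the same label. The last row is taken once for each cell. A partition $\pi\le\tau$ *fails* a test if three of its blocks meet both $X$ and $Y$.

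| $X$ | $Y$ | $\pi$ fails iff |
|---|---|---|
| $s,x_\ell,x'_\ell$ | $t,x_\ell,x'_\ell$ | $s\sim t$ and $x_\ell\not\sim x'_\ell$ |
| $x_\ell,s,t$ | $x'_\ell,s,t$ | $x_\ell\sim x'_\ell$ and $s\not\sim t$ |
| $x_\ell,x_{\ell'},x'_{\ell'}$ | $x'_\ell,x_{\ell'},x'_{\ell'}$ | $x_\ell\sim x'_\ell$ and $x_{\ell'}\not\sim x'_{\ell'}$ |
| $z_1,z_3,z_4$ | $z_2,z_3,z_4$ | the cell violates (C2) |

By lemma 2, a partition below $\tau$ is good iff it fails no test.

Number the tests $(X_i,Y_i)$. The *profile* of a set records how many of its points lie in each block of $\tau$. The table shows that $X_i$ and $Y_j$ have the same profile iff $i=j$. If three blocks of some $\pi\le\tau$ meet both $X_i$ and $Y_j$, each of them contains exactly one point of each set. The profiles then agree, so $i=j$.

For any sufficiently large $h$, choose distinct words $u_i\in\{a,b\}^h$, one for each test. Build an automaton $G$ by adding the following for each $i$:

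- a path labelled $u_i$ that starts at a new initial state, runs through new states, and on its last letter branches to the three points of $X_i$;
- a path labelled $u_i$ whose first letter leads from each point of $Y_i$ to one new state, and which continues through new states to a new final state.

The automaton $G$ is trimmed, since every point belongs to some $X_i$ and some $Y_j$. Here and in the rest of this appendix, all new states are singletons in every $\pi_e$.

For $\pi\le\tau$, every word accepted by $G/\pi$ has the form $u_iu_j$. Its number of acceptances is the number of blocks meeting both $X_i$ and $Y_j$. We have proved the following.

**Lemma 3** *For $\pi\le\tau$, the automaton $G/\pi$ accepts only words of length $2h$. Its degree is at most 2 if $\pi$ is good, and is 3 if $\pi$ is bad.*

### C.2 Bounded type

Add to $G$ a disjoint union of $k-2$ copies of a DFA accepting $\{a,b\}^{2h}$. For every $\pi\le\tau$, this raises the degree by exactly $k-2$. Case (ii) follows. □

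### C.3 Exponential type

Take $h$ large enough that $r=2h+2$ satisfies $\lambda^r>6$. Choose an integer $M\ge1$ with
$$M+4<\lambda^r<M+6.$$
Such an integer exists because it is sought in an open interval of length 2.

Identify all final states of $G$ to one state $o$, which becomes the only initial and only final state. Add two states, each with an $a$-transition from $o$ and $a$-transitions to all the former initial states. Finally, add $M$ cycles of length $r$ through $o$, otherwise on new states, with every step labelled by both $a$ and $b$. Call the result $B$.

Let $\pi\le\tau$. In $B/\pi$, every first return to $o$ takes exactly $r$ steps. A word $aav$ of length $r$ labels $M+2|Acc_{G/\pi}(v)|$ such returns, and every other word of length $r$ labels $M$. These numbers multiply over consecutive factors of length $r$, so
$$g_{B/\pi}(n)=\bigl(M+2\,Degree(G/\pi)\bigr)^{\lfloor n/r\rfloor}.$$
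Lemma 3 gives case (iii), with $\mu=(M+4)^{1/r}$ and $\nu=(M+6)^{1/r}$. □

## D Property 5 (iv): polynomial type

### D.1 Construction

We first separate linear from quadratic ambiguity over a large alphabet. The states of an automaton $H$ are the points of the cells, together with four states $x_\ell,x'_\ell,y_\ell,y'_\ell$ for each link $\ell$. All states are initial and final. Extend $\theta_e$ to $\pi_e$ by merging $x_\ell$ with $x'_\ell$, and $y_\ell$ with $y'_\ell$, exactly when $\ell$ is merged. This gives a model.

Write each link as $\{s,t\}$ with $s=z_i$, $t=z_j$ and $i<j$. Thus $s$ is never a point $z_4$, and $t$ is never a point $z_1$. The letters and all their transitions are listed below.

| Letter | One for each | Transitions |
|---|---|---|
| $\alpha_\ell$ | link $\ell=\{s,t\}$ | $s\to t,\ s\to y_\ell,\ y_\ell\to y_\ell,\ y_\ell\to y'_\ell,\ y'_\ell\to y'_\ell$ |
| $\beta_\ell$ | link $\ell$ | $x_\ell\to x_\ell,\ x_\ell\to x'_\ell,\ x'_\ell\to x'_\ell,\ x'_\ell\to y'_\ell,\ y_\ell\to y'_\ell$ |
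| $\gamma_{\ell,\ell'}$ | ordered pair of links $\ell$ and $\ell'=\{s,t\}$ with equal labels, allowing $\ell=\ell'$ | $x_\ell\to s,\ x_\ell\to t$ |
| $\delta_{\ell,\ell'}$ | such pair | $s\to x'_\ell,\ t\to x'_\ell$ |
| $\zeta_Z$ | cell $Z$ | $z_1\to z_2,\ z_1\to z_4,\ z_4\to z_4$ |
| $\eta_Z$ | cell $Z$ | $z_4\to y_\ell$, where $\ell=\{z_1,z_3\}$ |

### D.2 Bad partitions

**Lemma 4** *If $\pi$ is bad, then $g_{H/\pi}=\Omega(n^2)$.*

**Proof:** Let $\pi\le\tau$, and suppose that $g_{H/\pi}$ is not $\Omega(n^2)$. We obtain three implications.

- *If $\ell=\{s,t\}$ is merged, then $y_\ell\sim y'_\ell$.* Otherwise $[s],[y_\ell],[y'_\ell]$ form a chain of three distinct states with $\alpha_\ell$-loops, joined by $\alpha_\ell$-transitions. The word $\alpha_\ell^n$ would have at least $\binom n2$ acceptances.
- *If $y_\ell\sim y'_\ell$, then $x_\ell\sim x'_\ell$.* Otherwise the same argument applies to $\beta_\ell$ and the chain $[x_\ell],[x'_\ell],[y_\ell]$.
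- *If $x_\ell\sim x'_\ell$, every link $\ell'$ with the label of $\ell$ is merged.* Otherwise $(\gamma_{\ell,\ell'}\delta_{\ell,\ell'})^n$ would have at least $2^n$ acceptances.

So (C1) holds, and the three pairs $\ell$, $\{x_\ell,x'_\ell\}$ and $\{y_\ell,y'_\ell\}$ are all merged or all unmerged.

Suppose that a cell $Z$ violates (C2), and put $\ell=\{z_1,z_3\}$. Then $y_\ell\not\sim y'_\ell$. The word $\zeta_Z^n$ labels $n$ paths from $[z_1]$ to $[z_4]$, and $\alpha_\ell^n$ labels $n$ paths from $[y_\ell]$ to $[y'_\ell]$. Thus $\zeta_Z^n\eta_Z\alpha_\ell^n$ has at least $n^2$ acceptances, a contradiction. By lemma 2, $\pi$ is good. □

### D.3 Good partitions

**Lemma 5** *If $\pi$ is good, then $g_{H/\pi}=O(n)$.*

**Proof:** We divide the states of $H/\pi$ into two sides. The *upper* side consists of:

- the blocks containing some $y'_\ell$;
- the singleton blocks $\{x'_\ell\}$;
- the blocks $\{z_4\}$ of the cells divided as $\{z_1,z_2,z_3\},\{z_4\}$.

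The remaining blocks form the *lower* side. In particular, $[s]$ is lower for every link $\{s,t\}$.

*Step 1: no transition goes from the upper to the lower side.* A block containing $y'_\ell$ has only loops as outgoing transitions. A singleton $\{x'_\ell\}$ leads only to itself and to $[y'_\ell]$. An upper block $\{z_4\}$ has, besides its loop, transitions on $\eta_Z$ and on letters $\delta_{\ell,\ell'}$ with $z_4\in\ell'$. The target on $\eta_Z$ is upper because $\{z_1,z_3\}$ is merged. For $\delta_{\ell,\ell'}$, the link $\ell'$ is unmerged, so $\ell$ is unmerged and the target is the upper singleton $\{x'_\ell\}$.

Consequently, every closed path stays on one side.

*Step 2: two distinct blocks of one side never carry closed paths with the same nonempty label.* Suppose they do, and consider the first letter. Both blocks are sources of transitions on this letter, and these transitions lie on closed paths.

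- A letter $\gamma_{\ell,\ell'}$ or $\eta_Z$ has only one source.
- The sources of $\delta_{\ell,\ell'}$ are $[s]$ and $[t]$. If they differ, then $\ell$ is unmerged. The transition from $[s]$ to $\{x'_\ell\}$ then changes side, so it lies on no closed path.
- For $\beta_\ell$ with $\ell$ merged, the two sources are on different sides. With $\ell$ unmerged, the transition from $\{y_\ell\}$ changes side, and the other sources $\{x_\ell\}$ and $\{x'_\ell\}$ are on different sides.
- For $\alpha_\ell$ with $\ell$ merged, the two sources are on different sides. With $\ell$ unmerged, the only two sources on one side are $[s]$ and $\{y_\ell\}$. A closed path at $\{y_\ell\}$ reads a power of $\alpha_\ell$, whereas no $\alpha_\ell$-transition enters $[s]$.
- The sources $[z_1]$ and $[z_4]$ of $\zeta_Z$ are distinct and on one side only if $Z$ is divided into singletons. Then $\{z_1\}$ is entered only from singletons $\{x_\ell\}$, and each of these is entered only from itself. So $\{z_1\}$ lies on no nonempty closed path.

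Every case is impossible, which proves step 2.

Regard each side as an automaton with all states initial and final. By step 2 and property 1(1), both are finitely ambiguous. Let $K$ bound their degrees. By step 1, a path labelled by a given word of length $n$ either stays on one side or crosses once, at one of $n$ positions. There are at most $2K+nK^2$ such paths. □

### D.4 Adjusting the exponent and the constant

Add states $o_1,\dots,o_d$, which are singletons in every $\pi_e$, and two new letters $\kappa,\kappa'$. The letter $\kappa$ labels a loop at each $o_i$ and the transitions $o_i\to o_{i+1}$. The letter $\kappa'$ leads from $o_d$ to every state of $H$. Make $o_1$ the only initial state, keep the final states of $H$, and call the result $A$.

For $\pi\le\tau$, every word accepted by $A/\pi$ has the form $\kappa^i\kappa'w$, and it has
$$\binom{i}{d-1}\,|Acc_{H/\pi}(w)|$$
acceptances. By lemma 4, $g_{A/\pi}=\Omega(n^{d+1})$ for bad $\pi$. By lemma 5, there is a constant $K'$ such that $g_{A/\pi}(n)\le K'n^d$ for all good $\pi$ and all $n\ge1$.

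Apply lemma 1 with $r$ so large that $K'/r^d<\varepsilon$. The good partitions of the new model give $g(n)\le K'\lceil n/r\rceil^d\le\varepsilon n^d$ for large $n$. Each bad partition either comes from a bad partition of $A$, and gives $g=\Omega(n^{d+1})$, or gives exponential ambiguity. This proves case (iv). □

## E Theorem 3 (2): samples with unique acceptances

One-element intervals clearly occur. For a larger $E$, take the model $B$ used for $\mathcal C$ in the proof of theorem 2, with $\varepsilon/2$ in place of $\varepsilon$ for the polynomial type. Let $q_1,\dots,q_N$ be its states, and let $c$ be a third letter.

For each $i$, add a path labelled $ca^ic$ from a new initial state to $q_i$, and a path labelled $cb^ic$ from $q_i$ to a new final state. The old initial and final states are kept. Call the result $B'$, and extend partitions by making all new states singletons.

Let $\pi\le\tau$. A word accepted by $B'/\pi$ factors uniquely as $uvw$, where $v\in\{a,b\}^*$, $u$ is empty or some $ca^ic$, and $w$ is empty or some $cb^jc$. Its acceptances correspond to the paths labelled $v$ in $B/\pi$ that start at $[q_i]$ (at an initial state if $u$ is empty) and end at $[q_j]$ (at a final state if $w$ is empty). Attaching a fixed path of length less than $N$ at each prescribed endpoint turns these into distinct acceptances of one word in $B/\pi$. Hence
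$$g_{B/\pi}(n)\le g_{B'/\pi}(n)\le g_{B/\pi}(n+2N).$$
By properties 3 and 5, it is still true that $B'/\pi\in\mathcal C$ iff $\pi$ is good.

Let $S$ consist of the following words:

- $(ca^ic)(cb^ic)$ for each $i$;
- $(ca^ic)\,x\,(cb^jc)$ for each transition $q_i\xrightarrow{x}q_j$ of $B$;
- $cb^ic$ for each initial $q_i$, and $ca^ic$ for each final $q_i$.

This sample is structurally complete for $B'$. Each of its words has exactly one acceptance in every $B'/\pi$ with $\pi\le\tau$. By property 2 and the first paragraph of the proof of theorem 3, the automata $B'/\pi_e$ form an interval of $\boldsymbol A^1_{\mathcal C}(MCA(S))$ isomorphic to $E$. □
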